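\documentclass{llncs}

\usepackage{amsmath,amsfonts}

\newcommand{\OPT}{\mathrm{OPT}}

\begin{document}

\title{SBBA in One List: a Short Proof for a Strongly-Budget-Balanced Double Auction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{SBBA in One List}
\institute{}
\maketitle

\begin{abstract}
Segal-Halevi, Hassidim and Aumann (2016) introduced SBBA, a randomized double auction for a single market of single-unit buyers and sellers. They showed that it is prior-free, individually-rational, strongly-budget-balanced and truthful, and that the traders receive in expectation at least $1-1/k$ of the optimal gain-from-trade, where $k\ge 1$ is the number of efficient deals. We give a shorter, self-contained proof. When all traders are sorted into one list, the two cases of SBBA become one rule, and a single application of Vickrey's argument proves truthfulness for buyers and sellers together. The proof allows ties. It gives truthfulness for every outcome of the lottery, when the lottery is drawn over the sellers' names.
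\end{abstract}

\section{Introduction}
In a second-price auction, a bidder chooses between two outcomes: losing, and winning at a price fixed by the others. Bidding the true value selects the better one, and this is the entire proof of truthfulness \cite{Vickrey}. Double auctions are harder, since the payments of the two sides must also be reconciled. A truthful and individually-rational mechanism cannot, in general, perform every efficient deal without a subsidy \cite{MS}. McAfee \cite{McAfee} avoids the subsidy by giving up at most one deal, but his auctioneer may keep nearly all the gain-from-trade.

\subsection{The Theorem of Segal-Halevi, Hassidim and Aumann}
The SBBA mechanism \cite{SBBA} leaves all the gain with the traders. It uses one price, and resolves excess supply by a lottery. The main theorem of \cite{SBBA} concerns a single market, in which each seller holds one item, each buyer wants one item, and the items are identical. It states that SBBA is:
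\begin{itemize}
\item \textbf{Prior-free}: no distribution of valuations is used or assumed.
\item \textbf{Ex-post individually-rational}: truthful traders never end up with a negative net value.
\item \textbf{Strongly-budget-balanced}: the sellers receive exactly what the buyers pay.
\item \textbf{Ex-post dominant-strategy truthful}: no misreport is profitable, whatever the other reports and the random bits are.
\end{itemize}
Moreover, if there are $k\geq 1$ efficient deals, then the \emph{market-gain-from-trade} (the sum of the traders' net values) is in expectation at least $1-1/k$ of the optimum.

Most of the original proof is devoted to truthfulness. SBBA is defined by two sorted lists, their crossing index $k$, and a comparison that selects one of two cases. A misreport can change all of these, and the proof follows the changes for each side of the market and each case.

\subsection{Our Proof}
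We merge the two lists. Suppose there are $m$ sellers, and call the $m$-th highest trader the \emph{pivot}. Then SBBA is the following rule:
\begin{quote}
The pivot sets the price and does not trade. The buyers above the pivot buy, from equally many sellers drawn at random from below the pivot.
\end{quote}
This rule mentions neither $k$ nor the two cases. It shows that each trader chooses between staying out and one outcome fixed by the others and the lottery, as in a second-price auction.

Section \ref{sec:related} compares this argument with earlier ones, and Section \ref{sec:sbba} proves the theorem in full, without using any outside result. The extension to spatially-distributed markets in \cite{SBBA} is separate from that theorem, and we do not treat it.

\section{Related Work}\label{sec:related}
\subsection{Proofs for SBBA}
The proof in \cite{SBBA} invokes the characterization of truthful single-parameter mechanisms \cite{Myerson,Nisan}. It checks monotonicity for buyers and for sellers, and then computes four critical prices.

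Gonen and Segal-Halevi \cite{GS} generalize SBBA to multi-sided markets in two ways. Their external-competition auction is analyzed by the same characterization, with three cases for the critical price. Their ascending-prices auction gives the shortest earlier truthfulness argument that we know, since a trader facing a clock has an evident best time to leave. However, that auction is presented for distinct valuations within each category, and a further argument locates the point at which the clock stops. To deduce the theorem of \cite{SBBA} from it, one must also match the result of this process with the outcome of SBBA, ties included. In our proof, the corresponding step consists of the two inequalities that define $k$.

The table summarizes the comparison. The results of \cite{GS} cover more general markets than ours, and include obvious truthfulness.

\begin{center}
\small
\begin{tabular}{|l|l|l|}
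\hline
\textbf{Proof} & \textbf{Tool} & \textbf{Work required for SBBA}\\
\hline\hline
Original \cite{SBBA} & Characterization & Monotonicity, four critical prices\\
\hline
External competition \cite{GS} & Characterization & Monotonicity, three critical prices\\
\hline
Ascending prices \cite{GS} & Clock process & Stopping point, equivalence, ties\\
\hline\hline
This paper & One sorted list & Identify the $m$-th trader\\
\hline
\end{tabular}
\end{center}

\subsection{Merging bids and asks}
Ranking buyers and sellers together is an old idea. It underlies the buyer's bid double auction studied by Satterthwaite and Williams \cite{SW}, and is used by Babaioff, Goldner and Gonczarowski \cite{BGG} to analyze a variant of McAfee's mechanism. Closest to us are Wurman, Walsh and Wellman \cite{WWW}. They show that the $m$-th and $(m+1)$-st highest reports delimit the equilibrium prices, and that clearing the market at either of them is truthful for one side only. Since \cite{SBBA} identifies its price as the highest equilibrium price, the fact that this price is the $m$-th highest report is implicit in these two papers.

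Our contribution is to read the \emph{whole outcome} of SBBA from the merged list, which lets Vickrey's argument \cite{Vickrey} apply to both sides at once. Drawing a random priority order in advance is a standard device, and our bound on the gain-from-trade is a rearrangement of the averaging in \cite{SBBA,GS}.

\section{The SBBA Mechanism}\label{sec:sbba}
There are $m\geq 1$ sellers and $n\geq 1$ buyers. When the price is $p$, the net value of a trader with valuation $v$ is $v-p$ if he buys, $p-v$ if he sells, and $0$ if he does not trade.

Label the buyers $B_1,\dots,B_n$ and the sellers $S_1,\dots,S_m$ so that their reports satisfy $b_1\geq\dots\geq b_n$ and $s_1\leq\dots\leq s_m$, breaking ties by a fixed order of names. Put $s_{m+1}:=\infty$. Let $k\leq\min(m,n)$ be the largest index with $s_k\leq b_k$. If there is no such index, then $k=0$, no deal is profitable, and nobody trades. Otherwise the price is $p:=\min(s_{k+1},b_k)$, and the trade is as follows.

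\medskip\noindent
\textbf{Case 1}: $s_{k+1}\leq b_k$. Buyers $B_1,\dots,B_k$ buy from $S_1,\dots,S_k$.

\smallskip\noindent
\textbf{Case 2}: $s_{k+1}>b_k$. Buyers $B_1,\dots,B_{k-1}$ buy from a uniformly random set of $k-1$ sellers among $S_1,\dots,S_k$.

\medskip\noindent
To run the lottery, draw a uniformly random \emph{priority order} of the sellers' names, independently of the reports. In Case 2, leave out the one among $S_1,\dots,S_k$ who has the lowest priority.

For the proof, put all traders in one \emph{list}, by descending report. Among equal reports, buyers come first, in the order $B_1,B_2,\dots$, and then sellers, in the order $S_m,S_{m-1},\dots$. Thus, the relative order of two traders depends only on their own names and reports. The \emph{pivot} is the $m$-th trader in the list. The \emph{active} traders are the buyers before the pivot and the sellers after it.

The two cases are illustrated below with $m=4$ and $k=3$. Subscripts mark buyers and sellers, the pivot is boxed, and active traders are underlined.
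\[
\begin{array}{l@{\qquad}c@{\quad}c@{\quad}c@{\quad}c@{\quad}c@{\quad}c@{\quad}c@{\quad}c}
\text{Case 1:} & \underline{9_B} & \underline{8_B} & \underline{6_B} & \boxed{5_S} & \underline{4_S} & \underline{3_S} & 2_B & \underline{1_S}\\[2mm]
\text{Case 2:} & \underline{9_B} & \underline{8_B} & 7_S & \boxed{6_B} & \underline{4_S} & \underline{3_S} & 2_B & \underline{1_S}
\end{array}
\]

\begin{theorem}[Segal-Halevi, Hassidim and Aumann \cite{SBBA}]\label{thm:sbba}
In a single market of single-unit traders with arbitrary real valuations, SBBA is prior-free. For every priority order, it is individually-rational, strongly-budget-balanced and dominant-strategy truthful. If the reports are truthful and $k\geq 1$, then the expected market-gain-from-trade is at least $(1-1/k)\cdot\OPT$, where $\OPT$ is the optimal gain-from-trade.
\end{theorem}

\begin{proof}
We first show that SBBA follows \textbf{one rule}:
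\begin{quote}
$(*)$ All active buyers, and equally many active sellers chosen by priority, trade at the pivot's report. Nobody else trades.
\end{quote}
If $k=0$, then all $m$ sellers precede all buyers, so nobody is active and $(*)$ holds. Let $k\geq1$. By the definition of $k$, $B_k$ precedes $S_k$, and $S_{k+1}$ precedes $B_{k+1}$ if both exist. So the first $m$ traders are $B_1,\dots,B_k$ and $S_{k+1},\dots,S_m$. The pivot is the last of them, namely $S_{k+1}$ in Case 1 and $B_k$ in Case 2, and its report is $p$. The active traders are $B_1,\dots,B_k,S_1,\dots,S_k$, other than the pivot. This gives $(*)$.

The rule uses no prior. It is strongly-budget-balanced because equally many buyers and sellers trade at one price. It is individually-rational because active buyers report at least that price and active sellers report at most that price.

For \textbf{truthfulness}, fix the priority order, a trader $x$, and the other reports. Assume $m\geq2$, since otherwise no buyer is ever active and there is never any trade. In the list without $x$, let $y$ be the $(m-1)$-st trader if $x$ is a buyer, and the $m$-th trader if $x$ is a seller. Now insert $x$. He is active exactly when he lands before $y$ (for a buyer) or after $y$ (for a seller), and then $y$ is the pivot. So all reports that make $x$ active yield the same pivot and the same active traders, and hence, by $(*)$, the same outcome. All other reports give him $0$. If he does not trade in that outcome, every report gives him $0$. If he does, he is choosing between $0$ and trading at the report of $y$. His true valuation makes him active when this trade has positive net value, and inactive when it has negative net value, so it is an optimal report.

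For the \textbf{gain-from-trade}, any $t$ deals gain at most $\sum_{i\leq t}(b_i-s_i)$, and $b_i-s_i\geq0$ exactly when $i\leq k$. Therefore
\[
\OPT=\sum_{i=1}^k(b_i-s_i)=\sum_{i=1}^k(b_i-p)+\sum_{i=1}^k(p-s_i)\enspace,
\]
and all terms are non-negative, as $s_k\leq p\leq b_k$. The buyers collect the entire first sum, since $B_k$ is left out only when $b_k=p$. Each of $S_1,\dots,S_k$ collects his term of the second sum with probability at least $1-1/k$.
\qed
\end{proof}

\subsection{Alternatives}
The implementation of the lottery is left open in \cite{SBBA}. Our proof works for any uniform lottery whose result depends only on the random bits and on the set of active sellers.

Some such condition is needed for the ex-post guarantee. Suppose the lottery draws a \emph{rank} $j\leq k$ and leaves out $S_j$. Take sellers with valuations $1,2$ and buyers with valuations $10,9$, and suppose $j=1$ is drawn. The seller with valuation $1$ is left out, but by reporting $3$ he would sell at price $9$. Still, all uniform lotteries give the same distribution of outcomes at each vector of reports. So by Theorem \ref{thm:sbba}, all of them are truthful in expectation and have the other stated properties.

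A mirror image of SBBA, with price $\max(s_k,b_{k+1})$, is also mentioned in \cite{SBBA}. It is obtained by negating all valuations and exchanging the roles of buyers and sellers, so Theorem \ref{thm:sbba} applies to it. In the merged list, this moves the pivot from position $m$ to position $m+1$, and the lottery is held among the buyers.

\section{Future Work}
Our proof uses the fact that a buyer and a seller can be compared on one scale. When a deal needs three or more kinds of traders, as in \cite{GS}, there is no evident common scale. Do those auctions have a static description as short as $(*)$?

\end{document}
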